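# Divergence and convergence of modified multiplicative updates for nonnegative matrix factorization with a vanishing floor

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified multiplicative updates for nonnegative matrix factorization keep every variable above a floor $\varepsilon>0$. Takahashi and Hibi proved their global convergence for the problem with this floor. We ask whether the floor can be removed, either by rounding the result or by lowering the floor to zero during the iteration. For every rank $r\ge2$ and all matrix dimensions larger than $r$, we construct data on which both methods can fail. For the Euclidean distance these data form an open set of positive matrices. For the I-divergence they form an open set among the matrices with one prescribed zero. On these data, every nearly optimal stationary point for a small fixed floor has factors of size $1/\varepsilon$, and rounding it raises the error by a constant. With nonincreasing floors $\varepsilon_k\to0$, a run that becomes nearly optimal converges if $\sum_k\varepsilon_k<\infty$; otherwise both factors tend to infinity. Conversely, for arbitrary data the iterates converge to a stationary point of the original problem, provided that the initial point is better than every factorization of rank $r-1$ and $\sum_k\varepsilon_k$ is sufficiently small.

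**Keywords** Nonnegative matrix factorization · Multiplicative update · Global convergence · Łojasiewicz inequality

## 1 Introduction

In nonnegative matrix factorization (NMF), one fits a product $WH$ of two nonnegative matrices with inner dimension $r$ to a nonnegative data matrix $V$. The error is usually the Euclidean distance or the I-divergence, and the best-known methods for reducing it are the multiplicative updates of Lee and Seung [10].

These updates are difficult to analyze near zero entries. Gillis and Glineur [6] therefore proposed raising every entry that falls below a constant $\varepsilon>0$ to $\varepsilon$. We call this constant the *floor*. Takahashi and Hibi [14] proved that the modified updates are globally convergent: the iterates have a limit point, and every limit point is stationary. Their proof uses a bound of order $1/\varepsilon$ on the iterates, which holds without normalization.

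However, stationarity here refers to the problem with the floor. There are two natural ways to return to the original problem. The first, recommended in the conclusion of [14], is to round the entries equal to $\varepsilon$ down to zero. It is stated there, with a reference to [5], that this changes the objective by $O(\varepsilon)$. The second is to use floors $\varepsilon_k$ that decrease to zero.

This paper establishes limits on both. We construct data whose optimal approximation has a single zero entry, and on which the floor pushes the factors along the scaling symmetry of NMF. For a small fixed floor, every nearly optimal stationary point attains the order $1/\varepsilon$, and rounding costs a constant (Theorem 1). For nonincreasing floors that tend to zero, a run that becomes nearly optimal has a limit point if and only if $\sum_k\varepsilon_k<\infty$ (Theorem 2). Thus global convergence holds for every constant floor but fails for $\varepsilon_k=\varepsilon/(k+1)$, however small $\varepsilon$ is. We also prove convergence for arbitrary data when the floors have a small sum and the initial point beats every factorization of inner dimension $r-1$ (Theorem 3).

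Section 2 describes the updates. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2 Nonnegative matrix factorization and modified multiplicative updates

Let $V\in\mathbb R_+^{n\times m}$ and $1\le r\le\min(n,m)$. As in [14], we always assume the following.

**Assumption 1** *$V$ has no zero row and no zero column.*

The objective is $f(W,H)=F(WH)$, where $W\in\mathbb R_+^{n\times r}$, $H\in\mathbb R_+^{r\times m}$, and $F$ is one of
$$F_{\rm E}(P)=\|V-P\|^2,\qquad F_{\rm D}(P)=\sum_{i,j}\Big(V_{ij}\log\frac{V_{ij}}{P_{ij}}-V_{ij}+P_{ij}\Big).$$
All norms are Euclidean or Frobenius norms, and a term of $F_{\rm D}$ with $V_{ij}=0$ equals $P_{ij}$. Let $f_r^*$ be the infimum of $f$ for inner dimension $r$, with $f_0^*=F(0)$.

We regard $z=(W,H)$ as a vector with coordinates $z_\nu$. The $a$-th *component* consists of the column $W_a$ and the row $H_a$. Replacing them by $W_a/s$ and $sH_a$ with $s>0$ does not change $f$. A pair is *balanced* if $\|W_a\|=\|H_a\|$ for all $a$.

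The problem with floor $\varepsilon\ge0$ is
$$\text{minimize } f(z)\quad\text{subject to } z_\nu\ge\varepsilon\ \text{ for all }\nu. \tag{1}$$
A feasible point is *stationary* if $\partial_\nu f\ge0$ and $(z_\nu-\varepsilon)\partial_\nu f=0$ for all $\nu$. The original problem is the case $\varepsilon=0$.

Let $\varepsilon_0\ge\varepsilon_1\ge\cdots$ be positive numbers, and let all coordinates of $z^0$ be at least $\varepsilon_0$. The point $z^{k+1}$ is obtained from $z^k$ by applying
$$z_\nu\leftarrow\max\Big\{z_\nu\Big(1-\frac{G_\nu}{D_\nu}\Big),\ \varepsilon_{k+1}\Big\} \tag{2}$$
first to all entries of $H$ and then, using the new $H$, to all entries of $W$. Here $G_\nu=\partial_\nu f$. For the coordinates $H_{aj}$ and $W_{ia}$, respectively, $D_\nu$ is
$$2(W^TWH)_{aj},\ \ 2(WHH^T)_{ia}\quad\text{for }F_{\rm E},\qquad\quad \sum_iW_{ia},\ \ \sum_jH_{aj}\quad\text{for }F_{\rm D}.$$
The first argument of the maximum is the original update of Lee and Seung. Constant floors give the updates analyzed in [14]. We call the sequence $(z^k)$ a *run*.

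We use the auxiliary functions of Lee and Seung in the following form [14, Lemmas 2 and 9]. If the entries of one factor move from positive values $z_\nu$ to positive values $z_\nu-t_\nu$, then $f$ decreases by at least $\sum_\nu\gamma_\nu$, where
$$\gamma_\nu=\begin{cases}G_\nu t_\nu-D_\nu t_\nu^2/(2z_\nu)&\text{for }F_{\rm E},\\ D_\nu t_\nu+(D_\nu-G_\nu)z_\nu\log(1-t_\nu/z_\nu)&\text{for }F_{\rm D}.\end{cases} \tag{3}$$
Rule (2) maximizes $\gamma_\nu$ subject to the new floor. Since $t_\nu=0$ is feasible, neither half of an iteration increases $f$.

## 3 Small floors, vanishing floors and global convergence

### 3.1 Data whose optimal approximation has one zero

The mechanism is visible in an example that violates Assumption 1. Take $V=(1,0)^T$, $r=1$ and the I-divergence. If $W^k=(w,\varepsilon_k)^T$, then the next $H$ is $1/(w+\varepsilon_k)$, provided that this is above the floor, and the next $w$ is $w+\varepsilon_k$. The floors accumulate in the scale of $W$. We now describe data on which the same thing happens without a zero row.

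Let $r\ge2$ and $n,m\ge r+1$. Let $\mathcal M$ be the manifold of $n\times m$ matrices of rank $r$, and put
$$\mathcal M_0=\{P\in\mathcal M: P_{11}=0,\ P_{21}\ne0\}.$$
Adding a multiple of the second row to the first changes $P_{11}$ at a nonzero rate. Hence $\mathcal M_0$ is a smooth hypersurface of $\mathcal M$, of dimension $r(n+m)-r^2-1$. Below, a *factorization* is a nonnegative factorization of inner dimension $r$.

**Definition 1** A matrix $P^\circ$ is *regular* if it satisfies the following conditions.

- (R1) $P^\circ$ has a factorization, $P^\circ_{11}$ is its only zero entry, and deleting its first row and column leaves a matrix of rank $r$.
- (R2) In every factorization of $P^\circ$ and for every $a$, exactly one of $W_{1a}$ and $H_{a1}$ is zero.
- (R3) For every factorization of $P^\circ$, each tangent vector of $\mathcal M_0$ at $P^\circ$ has the form $\dot WH+W\dot H$, where $\dot W$ and $\dot H$ vanish wherever $W$ and $H$ do.

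For a regular $P^\circ$ and $\varrho>0$, let $\mathcal V_{\rm E}$ be the set of positive $V$ with $\|V-P^\circ\|<\varrho$ whose rank-$r$ truncated singular value decomposition has a negative $(1,1)$ entry. Let $\mathcal V_{\rm D}$ be the set of nonnegative $V$ with $\|V-P^\circ\|<\varrho$ and $V_{11}=0$.

**Proposition 1**

1. *Regular matrices exist for all $r\ge2$ and $n,m\ge r+1$.*
2. *For $r=2$ and $n,m\ge3$, a nonnegative matrix of rank two is regular if its only zero is the $(1,1)$ entry and no two rows or columns are proportional.*
3. *For small $\varrho$, the set $\mathcal V_{\rm E}$ is nonempty and open.*

**Assumption 2** *For some regular $P^\circ$, and $\varrho$ sufficiently small in terms of $P^\circ$, either $F=F_{\rm E}$ and $V\in\mathcal V_{\rm E}$, or $F=F_{\rm D}$ and $V\in\mathcal V_{\rm D}$.*

For example, Assumption 2 holds for the I-divergence with $r=2$ and
$$V=\begin{pmatrix}0&1&2\\1&2&3\\2&3&4\end{pmatrix}.$$

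### 3.2 Fixed floors

**Theorem 1** *Under Assumption 2 there are $\eta,c,C>0$, depending only on $V$ and $r$, with the following property. Let $0<\varepsilon\le c$, and let $(W,H)$ be a stationary point of (1) with $f(W,H)\le f_r^*+\eta$. Then*
$$\min(\|W\|,\|H\|)\ge c/\varepsilon,\qquad f(W,H)\le f_r^*+C\varepsilon^2 .$$
*If all entries equal to $\varepsilon$ are replaced by zero, the objective becomes at least $f_r^*+c$.*

For small $\varepsilon$ this covers all global minimizers of (1). By [14, Theorems 1 and 3], it also covers every limit point of a run with constant floor that reaches the level $f_r^*+\eta$. Hence the order $1/\varepsilon$ in [14, Lemmas 1 and 8] is attained from initial points that do not depend on $\varepsilon$. The $O(\varepsilon)$ estimate for rounding is valid when the factors are bounded independently of $\varepsilon$. Theorem 1 shows that it fails without such a hypothesis.

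### 3.3 Vanishing floors

**Theorem 2** *Under Assumption 2 there is $\eta>0$ with the following property. Consider a run with nonincreasing floors $\varepsilon_k\to0$ such that $f(z^k)\le f_r^*+\eta$ for some $k$. Then $W^kH^k$ converges to the unique optimal product. Moreover:*

1. *If $\sum_k\varepsilon_k<\infty$, then $z^k$ converges to a global minimizer of the original problem.*
2. *If $\sum_k\varepsilon_k=\infty$, then for some $c>0$ depending on the run,*
$$\min(\|W^k\|,\|H^k\|)\ \ge\ c\min_{0\le j\le k}\Big(\frac1{\varepsilon_j}+\sum_{i=j+1}^k\varepsilon_i\Big)\ \longrightarrow\ \infty. \tag{4}$$

For $\varepsilon_k=\varepsilon(k+1)^{-\beta}$, the bound (4) has order $k^{\min(\beta,1-\beta)}$ if $0<\beta<1$, and order $\log k$ if $\beta=1$.

The next theorem does not require Assumption 2.

**Theorem 3** *Let $\bar f<f_{r-1}^*$. There is $c>0$, depending only on $V$, $r$ and $\bar f$, such that every run with nonincreasing floors and*
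$$f(z^0)\le\bar f,\qquad \|z^0\|\sum_{k\ge0}\varepsilon_k\le c$$
*converges to a stationary point of the original problem. The second inequality may be replaced by the conditions that $\sum_k\varepsilon_k<\infty$ and the run has a bounded subsequence.*

Together, the two theorems determine the permissible rates of decay.

**Corollary 1** *Fix either objective, $r\ge2$ and $n,m\ge r+1$. Let $\omega_k$ be positive, nonincreasing and tending to zero. The following are equivalent.*

1. *$\sum_k\omega_k<\infty$.*
2. *For every $V$, and every positive $z^0$ from which the original update reaches a value below $f_{r-1}^*$, the run with floors $\varepsilon\omega_k$ converges to a stationary point of the original problem for all sufficiently small $\varepsilon$.*
3. *For all such $V$ and $z^0$, that run has a limit point for all sufficiently small $\varepsilon$.*

*Proof* By Assumption 1 the original iterates are positive. For small $\varepsilon$, the run therefore agrees with them until the objective falls below $f_{r-1}^*$. Applying Theorem 3 from that time shows that 1 implies 2. Clearly 2 implies 3. If 1 fails, choose $V$ as in Assumption 2 and a positive $z^0$ near a minimizer. Then 3 fails by Theorem 2. □

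### 3.4 Related works

The analysis of [14] was extended to many other divergences in [15], still with a fixed floor. Leplat [11] recently proved convergence of the whole sequence for a related majorization scheme, also with a fixed floor. Lin [12] obtained stationary points of the original problem by a different modification, which uses additive steps and normalization. We know of no earlier analysis of (2) with vanishing floors.

For the I-divergence, Hien and Gillis [7, Proposition 1] proved that the floor changes the optimal value by $O(\varepsilon)$. They pointed out that this gives no information on the optimal solutions. Theorem 1 shows that all of those solutions can go to infinity as $\varepsilon\to0$.

Two known phenomena lie behind our examples. First, a penalty on only one factor can be reduced indefinitely by rescaling [3, 8]. Second, in convex problems a vanishing penalty selects the limit when its coefficient is not integrable [2]. Here the floor is the same for both factors, but on our data it acts as a penalty on only one side of each component.

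Deriving finite length from the Łojasiewicz inequality is a standard method [1, 13]. Huang and Takáč [9] extended it to perturbed gradient systems in which the squared perturbation has a tail of order $t^{-1-\alpha}$ with $\alpha>0$. A condition of that kind excludes summable floors such as $1/(k\log^2k)$. Lemma 3 below uses monotonicity of the floors in place of a rate, and it applies on both sides of the threshold.

## 4 Proofs of Proposition 1 and Theorems 1–3

We first estimate one iteration in a way that does not depend on the scales of the components. We then prove a lemma that sums these estimates, and finally apply it to our examples and to general data.

### 4.1 Estimates for one iteration

Fix $\bar f<f_{r-1}^*$. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $V,r,\bar f$. They may change from line to line.

Every nonnegative pair with $f\le\bar f$ satisfies
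$$c\le\|W_a\|\,\|H_a\|\le C\qquad\text{for all }a. \tag{5}$$
The upper bound holds because $0\le W_aH_a\le WH$ and the sublevel sets of $F$ are compact. If the lower bound failed, a limit of balanced pairs would have a zero component and objective at most $\bar f$, which is impossible.

Suppose that $f(z^k)\le\bar f$, and write $f_k=f(z^k)$. Put $s_a=s_a^k=(\|W_a^k\|/\|H_a^k\|)^{1/2}$. Let $\kappa_\nu=1/s_a$ on $W_a$ and $\kappa_\nu=s_a$ on $H_a$. Define
$$x_\nu=\kappa_\nu z^k_\nu,\qquad x^+_\nu=\kappa_\nu z^{k+1}_\nu .$$
Then $x$ is balanced and $x_\nu\ge\kappa_\nu\varepsilon_k$. The point $x^+$ is obtained from $x$ by (2), with floor $\kappa_\nu\varepsilon_{k+1}$ in coordinate $\nu$.

By (5), applied after each half-step, $x$, $x^+$ and the intermediate point lie in a fixed compact set
$$K=\{(W,H)\ge0:\ f\le\bar f,\ \ c\le\|W_a\|,\|H_a\|\le C\text{ for all }a\}.$$
The function $f$ is analytic near $K$. In particular, its gradient is bounded and Lipschitz on a compact neighborhood of $K$. We measure the progress of the iteration by
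$$\mu_k^2=\|x^+-x\|^2+\sum_\nu(x_\nu-\kappa_\nu\varepsilon_k)\big(\partial_\nu f(x)\big)^2 .$$
Since $x,x^+\in K$,
$$|\log s_a^{k+1}-\log s_a^k|\le C\mu_k. \tag{6}$$
Consequently, if $\sum_k\mu_k<\infty$, then the numbers $\log s_a^k$ are bounded, the run has finite length, and $z^k$ converges.

The first lemma includes the gain obtained from lowering the floor.

**Lemma 1** *For any numbers $0\le b_\nu\le\kappa_\nu(\varepsilon_k-\varepsilon_{k+1})$,*
$$f_k-f_{k+1}\ \ge\ c\mu_k^2+\sum_\nu\Big(b_\nu\,\partial_\nu f(x)-C\frac{b_\nu^2}{x_\nu}\Big). \tag{7}$$
*In particular, $\mu_k\to0$.*

*Proof* Fix a coordinate and omit its index. Evaluate $G$ and $D$ at the point where it is updated, and put $t=x-x^+$. We have $|G|\le C$ and $cx\le D\le C$. For $F_{\rm E}$ the lower bound follows from $(W^TWH)_{aj}\ge\|W_a\|^2H_{aj}$ and its analogue for $W$. For $F_{\rm D}$ we even have $D\ge c$.

The gain (3) satisfies
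$$\gamma\ge Gt-Dt^2/(2x) \tag{8}$$
for $F_{\rm E}$, and also for $F_{\rm D}$ when $t\ge0$. For the latter, use $\log(1-u)\ge-u-u^2/(2(1-u))$ with $u=t/x$, together with $1-u\ge(D-G)/D$. We claim that in all cases
$$\gamma\ge bG+c\big(t^2+(x-\kappa\varepsilon_k)G^2\big)-Cb^2/x. \tag{9}$$

Suppose first that the floor is not applied, so $t=xG/D$. When (8) holds, it gives $\gamma\ge xG^2/(2D)=Dt^2/(2x)$. In the remaining case, $F=F_{\rm D}$ and $\rho=1-G/D>1$, and
$$\gamma=xD(1-\rho+\rho\log\rho)\ge xD(\rho-1)^2/(2\rho)\ge cxG^2 .$$
In either case $\gamma\ge c(t^2+xG^2)$. Young's inequality applied to $bG$ gives (9).

Suppose next that the floor is applied. Then $0\le t=x-\kappa\varepsilon_{k+1}\le xG/D$. Put $v=t-b\ge x-\kappa\varepsilon_k\ge0$. We have $t^2\le\frac32v^2+3b^2$ and $Dv/x\le G$, so (8) gives
$$\gamma\ge bG+\tfrac14Gv-Cb^2/x .$$
Now $Gv\ge cvG^2$, $Gv\ge Dv^2/x\ge cv^2$ and $b^2\le Cb^2/x$. This proves (9).

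Sum (9) over all coordinates and substitute $G_\nu=\partial_\nu f(x)+O(\|x^+-x\|)$. Young's inequality absorbs the resulting errors and gives (7). Taking $b=0$ shows that $\sum_k\mu_k^2<\infty$. □

**Lemma 2** *For every component $a$,*
$$\Big|\frac{\varepsilon_k}{s_a}\sum_{\nu\in W_a}\partial_\nu f(x)-\varepsilon_ks_a\sum_{\nu\in H_a}\partial_\nu f(x)\Big|\le C\mu_k, \tag{10}$$
*and every coordinate $\nu$ of this component satisfies*
$$|x_\nu\partial_\nu f(x)|\le C\big(\mu_k+\varepsilon_k\min(s_a,1/s_a)\big). \tag{11}$$

*Proof* By scale invariance, the sums of $x_\nu\partial_\nu f(x)$ over $W_a$ and over $H_a$ are equal. The definition of $\mu_k$ gives $|(x_\nu-\kappa_\nu\varepsilon_k)\partial_\nu f(x)|\le C\mu_k$. This proves (10). It also proves (11) on the side of the component with the smaller $\kappa_\nu$.

By (2), $x_\nu G_\nu\ge D_\nu(x_\nu-x_\nu^+)$, so $x_\nu\partial_\nu f(x)\ge-C\mu_k$ for every $\nu$. Equality of the two sums now gives (11) on the other side. □

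### 4.2 A summation lemma

In our applications the objective splits as $f_k=\varphi_k+e_kg_k$. Here $e_k$ is a multiple of the floor, and $e_kg_k$ is the cost of the floor. Put
$$\psi(\mu,e)=\min(\mu,\mu^2/e),\qquad\text{so that}\qquad \mu\le e+\psi(\mu,e).$$

**Lemma 3** *Let $\theta\in[\frac12,1)$, let $B\ge1$, and let $Z\subset\mathbb R$ be finite and nonempty. Let $1\ge e_0\ge\dots\ge e_T>0$, and put*
$$\delta_k=e_k-e_{k+1},\qquad \zeta_k^2=\delta_k^2/e_k+\delta_ke_k .$$
*Let $|f_k|,|g_k|\le B$ and $\varphi_k=f_k-e_kg_k$ for $0\le k\le T$. Suppose that for $k<T$ there are $\mu_k\ge0$ such that*

- (a) $f_k-f_{k+1}\ge\delta_kg_k+\mu_k^2/B-B\zeta_k^2$,
- (b) $|g_{k+1}-g_k|\le B(\mu_k+\delta_k)$,
- (c) $\operatorname{dist}(\varphi_k,Z)^\theta\le B(\mu_k+e_k)$.

*Then, with constants depending only on $\theta$, $B$ and $|Z|$,*
$$c\sum_{k<T}\psi(\mu_k,e_k)\le g_0-g_T+C|\varphi_0-\varphi_T|^{1-\theta}+Ce_0^{(1-\theta)/2}. \tag{12}$$

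*Proof* Write $\Delta$ for the forward difference, and omit $k$ where possible. By (a), (b) and $\delta\le\zeta$, there is a constant $B_1$ such that
$$L^2:=f_k-f_{k+1}-\delta g_{k+1}+B_1\zeta^2\ \ge\ \mu^2/(2B)+\zeta^2 .$$
The number $L\ge0$ is bounded, and
$$\Delta\varphi+e\,\Delta g=-L^2+B_1\zeta^2. \tag{13}$$
It follows that $|\Delta g|\le CL$ and $|\Delta\varphi|\le C(L+e)^2$. Since $2\theta\ge1$, there is a constant $B_2$ with
$$|\Delta g|\le B_2L,\qquad \operatorname{dist}(t,Z)^\theta\le B_2(L+e)\quad\text{for all }t\text{ between }\varphi_k\text{ and }\varphi_{k+1}. \tag{14}$$

Let $A=B_2(2B_2+2)$, and define
$$w(t,e)=\max\{e,\ \operatorname{dist}(t,Z)^\theta/A\},\qquad U(\varphi,e)=\int_0^\varphi\frac{dt}{w(t,e)} .$$
The set where $\operatorname{dist}(t,Z)^\theta<As$ has measure at most $Cs^{1/\theta}$. Hence, for $e'\le e$,
$$|U(\varphi,e)-U(\varphi',e)|\le C|\varphi-\varphi'|^{1-\theta},\qquad |U(\varphi,e)-U(\varphi,e')|\le C\int_{e'}^es^{1/\theta-2}\,ds. \tag{15}$$

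We estimate
$$E_k=U(\varphi_{k+1},e_k)-U(\varphi_k,e_k)+\Delta g+\tfrac12\psi(L,e_k).$$
By the mean value theorem, the first difference equals $\Delta\varphi/w$, where $w=w(t,e)$ for some $t$ as in (14). By (13),
$$\frac{\Delta\varphi}{w}+\Delta g=\frac{-L^2+B_1\zeta^2}{w}+\Big(1-\frac ew\Big)\Delta g .$$
If $w=e$, the last term vanishes. If $w>e$, then $Aw\le B_2(L+w)$. This gives $L\ge(2B_2+1)w$, and so $-L^2/(2w)+|\Delta g|\le-L/2$. In both cases
$$E_k\le(B_1\zeta^2-L^2/2)/w .$$

Thus $E_k\le B_1((\delta/e)^2+\delta)$. Moreover, if $E_k>0$, then $L^2\le2B_1\zeta^2\le Ce$. In that case $|\Delta\varphi|\le Ce$, and the definition of $E_k$ and (15) give $E_k\le Ce^{1-\theta}$. With $\alpha=(1-\theta)/2$, we conclude that
$$E_k\le C\big(\delta+\min\{(\delta/e)^2,e^{2\alpha}\}\big)\le C\delta e^{\alpha-1}\le C(e_k^\alpha-e_{k+1}^\alpha).$$

Sum over $k$. By (15), changing the second argument of $U$ costs at most $Ce_0^{1/\theta-1}\le Ce_0^\alpha$ in total. The remaining terms telescope. Since $\mu\le CL$, we obtain (12). □

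### 4.3 Proof of Proposition 1

We start with a dimension count. Suppose that $WH\in\mathcal M_0$ and
$$W_{11}=0,\qquad H_{11}>0,\qquad W_{1a}>0,\quad H_{a1}=0\quad(a\ge2). \tag{16}$$
The variations that preserve these $r$ zeros form a space of dimension $r(n+m)-r$. Those with $\dot WH+W\dot H=0$ are the pairs $(WE,-EH)$ with $E_{a1}=0$ for $a\ge2$. They form a space of dimension $r^2-r+1$. Therefore the variations preserving (16) map onto the tangent space of $\mathcal M_0$.

*Part 1.* Let the rows of $\bar W$ be $(0,1,\dots,1)$, the $r$ unit vectors, and $n-r-1$ rows of ones. Let the columns of $\bar H$ be $(1,0,\dots,0)^T$, the $r$ unit vectors, and $m-r-1$ columns of ones. Then $\bar P=\bar W\bar H\in\mathcal M_0$ contains $I_r$ as a submatrix.

Two nonnegative square matrices with product $I_r$ are scaled permutation matrices. Hence the factorization of $\bar P$ is unique up to scaling and order. Balanced factorizations of matrices tending to $\bar P$ are bounded and accumulate only at factorizations of $\bar P$. Thus (R2) holds throughout a neighborhood of $\bar P$ in $\mathcal M_0$.

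Perturb $(\bar W,\bar H)$ slightly so that its only zeros are those in (16). By the dimension count, such products fill a nonempty open subset of $\mathcal M_0$ on which (R1) and (R2) hold. There are finitely many zero patterns that force $(WH)_{11}=0$. For each of them, apply Sard's theorem to the product map into $\mathcal M_0$, regarded as a function of the positive entries. Almost every matrix is a regular value of all these maps, and this is (R3).

*Part 2.* A nonnegative matrix of rank two has a nonnegative factorization of inner dimension two [4]. Rows 2 and 3 are independent, and so are columns 2 and 3. Their intersection is therefore nonsingular, which gives (R1).

In any factorization, the first row of $W$ and the first column of $H$ are nonzero and have disjoint supports. So (16) holds after reordering, and (R2) follows.

Two zeros in a column of $W$ would make two rows of the product proportional, and similarly for $H$. Also, $W_{i2}=H_{1j}=0$ would give a second zero in the product. Hence there is at most one zero beyond (16). The variation $\dot W_2=W_1$, $\dot H_1=-H_2$ moves this entry and preserves both the product and the zeros in (16). By adding a multiple of it, we can make any variation vanish at the extra zero. This gives (R3).

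*Part 3.* Take $P\in\mathcal M$ with $P_{11}=-\tau<0$ and $P\to P^\circ$ as $\tau\to0$. By (R1) there are bounded vectors $u,v$ with
$$u_1=v_1=1,\qquad u^TP=0,\qquad Pv=0. \tag{17}$$
For small $\tau$, the matrix $V=P+2\tau uv^T$ is positive and its truncated singular value decomposition is $P$. So $\mathcal V_{\rm E}$ is nonempty. It is open because truncation is continuous near a matrix of rank $r$. □

### 4.4 Proof of Theorem 1

We first describe all nearly optimal pairs.

**Lemma 4** *Under Assumption 2 the optimal product $P^*$ is unique. There are $\eta,\lambda>0$ with $f_r^*+\eta<f_{r-1}^*$ such that the following holds. Let $x=(W,H)\ge0$ be balanced with $f(x)\le f_r^*+\eta$, and put $d=\|WH-P^*\|$. For each $a$, the entries $W_{1a}$ and $H_{a1}$ can be named $y_a$ and $h_a$, in some order, so that:*

1. *$h_a\ge c$ and $y_a\le Cd$;*
2. *$\partial f/\partial y_a=\lambda h_a+O(d)\ge c$, and all other partial derivatives are $O(d)$;*
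3. *$f(x)=f_r^*+\lambda\sum_ay_ah_a+O(d^2)$;*
4. *$d\le C\max_\nu|x_\nu\partial_\nu f(x)|$.*

*Decreasing $\eta$ makes $d$ uniformly as small as desired, without changing the constants.*

*Proof* Choose analytic coordinates $(\xi,\tau)$ on $\mathcal M$, centered at $P^\circ$, with $\tau=P_{11}$. Let $\Phi(\xi,\tau)$ be $F$ in these coordinates. For $F_{\rm D}$ the $(1,1)$ term is $\tau$, so $\Phi$ extends analytically to $\tau<0$.

When $V=P^\circ$, the Hessian of $\Phi$ at the origin is a sum of squares of the entries of a tangent vector, with positive weights. For $F_{\rm D}$ the $(1,1)$ entry is omitted. Every tangent vector $\dot P$ satisfies $u^T\dot Pv=0$, with $u,v$ as in (17) for $P^\circ$. So no nonzero tangent vector is supported on the $(1,1)$ entry alone, and the Hessian is positive definite in both cases.

For small $\varrho$, therefore, $\Phi$ is strongly convex on a fixed ball. The implicit function theorem gives $\xi^*$, continuous in $V$, with $\nabla_\xi\Phi(\xi^*,0)=0$. Let $P^*$ be the corresponding matrix and put $\lambda=\partial_\tau\Phi(\xi^*,0)$. By (R3), $P^*$ has a factorization.

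We have $\lambda>0$. For $F_{\rm D}$ this follows by continuity, since $\lambda=1$ at $V=P^\circ$. For $F_{\rm E}$, the unconstrained minimizer $(\xi_1,\tau_1)$ has $\tau_1<0$, and convexity gives
$$\lambda\tau_1\le\Phi(\xi_1,\tau_1)-\Phi(\xi^*,0)<0 .$$
Thus $P^*$ is the unique minimizer on the half-ball $\tau\ge0$.

Since $f_r^*\le F(P^\circ)$, all products with $F\le f_r^*+2\eta$ are arbitrarily close to $P^\circ$ when $\varrho$ and $\eta$ are small. They then have rank $r$ and lie in the half-ball. This proves uniqueness and $f_r^*+\eta<f_{r-1}^*$. By compactness, $d\to0$ uniformly as $\eta\to0$.

The balanced factorizations of $P^\circ$ form a compact set. By (R3), we can cover it by finitely many neighborhoods with two properties: the coordinates that are positive at the center stay above some $c>0$, and the Jacobian of $\xi$ in these coordinates has a bounded right inverse. For small $\varrho$ and $\eta$, the point $x$ lies in one of these neighborhoods. Let $I$ be the set of coordinates that are positive at its center. By (R2), exactly one of $W_{1a},H_{a1}$ belongs to $I$. Call it $h_a$.

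Now $\tau=\sum_ay_ah_a\le d$, which gives statement 1. Taylor expansion of $\Phi$ at $(\xi^*,0)$ gives
$$f=f_r^*+\lambda\tau+O(d^2),\qquad \nabla f=\lambda\nabla\tau+O(d).$$
For small $\eta$, this proves statements 2 and 3.

Finally, let $R=\max_\nu|x_\nu\partial_\nu f|$. Statement 2 gives $y_a\le CR$, so $\tau\le CR$. For $\nu\in I$ we have $|\partial_\nu f|\le CR$ and $|\partial_\nu\tau|\le\max_ay_a\le CR$. The chain rule and the bounded right inverse give $\|\nabla_\xi\Phi(\xi,\tau)\|\le CR$. By strong convexity,
$$\|\xi-\xi^*\|\le C\|\nabla_\xi\Phi(\xi,0)\|\le CR .$$
This proves statement 4. □

From now on we use Section 4.1 with $\bar f=f_r^*+\eta$, keeping its constants when $\eta$ is decreased. Apply Lemma 4 to the balanced form $x$ of an iterate $z^k$, and write $d_k$ for $d$.

Of the two vectors $W_a$ and $H_a$, call the one containing $y_a$ the *front* and the other the *back*. Let $\sigma_a$ be the value of $\kappa_\nu$ on the front, and put $\sigma=\max_a\sigma_a$. In $z^k$, every front has norm at least $c/\sigma$. Each factor contains a front when $\eta$ is small: otherwise the first row or column of the product would be $O(d_k)$, whereas $P^*_{12},P^*_{21}>0$. Hence
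$$\min(\|W^k\|,\|H^k\|)\ge c/\sigma. \tag{18}$$

The next lemma shows that the iteration keeps moving until the fronts have size $1/\varepsilon_k$.

**Lemma 5** *If $\eta$ is small and $f_k\le f_r^*+\eta$, then*
$$d_k\le C\big(\mu_k+\varepsilon_k\min(1,\sigma)\big). \tag{19}$$
*Moreover, either $\sigma\le C\varepsilon_k$ or $\mu_k\ge c\,\varepsilon_k\sigma$.*

*Proof* Inequality (19) follows from (11) and Lemma 4(4). Choose $a$ with $\sigma_a=\sigma$. By Lemma 4(2), the partial derivatives sum to at least $c$ over its front and to $O(d_k)$ over its back. Hence (10) and (19) give
$$c\,\varepsilon_k\sigma\le C\mu_k+C\frac{\varepsilon_k}{\sigma}(\mu_k+\varepsilon_k\sigma).$$
If $\varepsilon_k/\sigma$ is below a sufficiently small constant, this implies $\mu_k\ge c\varepsilon_k\sigma$. □

*Proof of Theorem 1* A stationary point of (1) is a fixed point of (2) with constant floor, and it has $\mu_k=0$. Lemma 5 gives $\sigma\le C\varepsilon$ and $d\le C\varepsilon^2$. The two displayed bounds in the theorem follow from (18) and Lemma 4.

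By (10) with $\mu_k=0$, some coordinate in the back of a component has a positive partial derivative. By stationarity this entry equals $\varepsilon$. The corresponding front has norm at least $c/\varepsilon$, so deleting the entry subtracts from $WH$ a nonnegative matrix of norm at least $c$. Further deletions only decrease the product entrywise. For small $\varepsilon$, the rounded product is therefore at distance at least $c/2$ from $P^*$. Since $P^*$ is the unique optimal product, compactness gives a positive objective gap that does not depend on $\varepsilon$. □

### 4.5 Proof of Theorem 2

Lemma 1 and (19) give $\mu_k\to0$ and $d_k\to0$. So the products converge to $P^*$. By (6), consecutive balanced iterates differ by $O(\mu_k)$. Lemma 4(1) then shows that the assignment of fronts is eventually constant. For such $k$, define
$$q_k=\lambda\sum_a\sigma_ah_a .$$
This is $\lambda$ times the sum of $r$ fixed coordinates of the unscaled iterate $z^k$. Using $y_a\ge\sigma_a\varepsilon_k$, we have
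$$c\sigma\le q_k\le C\sigma,\qquad |q_{k+1}-q_k|\le Cq_k\mu_k,\qquad \varepsilon_kq_k\le\lambda(W^kH^k)_{11}\to0. \tag{20}$$

**Lemma 6** *There is $k_0$ such that, for every $j\ge k_0$,*
$$q_k\le2q_j\quad(k\ge j),\qquad\quad \sum_{k\ge j}\psi(\mu_k,q_j\varepsilon_k)\le C .$$

*Proof* Fix a large $j$ and put $e_k=q_j\varepsilon_k$ and $g_k=q_k/q_j$. By (20), $e_j\le1$. Suppose that $g_k\le2$ for $j\le k<T$. We verify the hypotheses of Lemma 3 on this interval, with $\theta=\frac12$, $Z=\{f_r^*\}$ and $B$ independent of $j$ and $T$.

By (20), condition (b) holds and $g_T$ is bounded. Also $\sigma\le Cq_j$, so (19) gives $d_k\le C(\mu_k+e_k)$.

In Lemma 1 take $b_\nu=\delta_k\sigma_a/q_j$ at the coordinate $y_a$, for each $a$, and $b_\nu=0$ elsewhere. Since $y_a\ge e_k\sigma_a/q_j$, we have $\sum_\nu b_\nu^2/x_\nu\le C\delta_k^2/e_k$. By Lemma 4(2),
$$\sum_\nu b_\nu\partial_\nu f(x)=\delta_kg_k+O\big(\delta_k(\mu_k+e_k)\big).$$
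Young's inequality now gives (a).

By Lemma 4(3),
$$\varphi_k-f_r^*=\lambda\sum_ah_a(y_a-\sigma_a\varepsilon_k)+O(d_k^2).$$
Since $\partial f/\partial y_a\ge c$, the definition of $\mu_k$ gives $0\le y_a-\sigma_a\varepsilon_k\le C\mu_k^2$. This proves (c).

We have $\varphi_k=f_k-\varepsilon_kq_k\to f_r^*$ and $e_j=q_j\varepsilon_j\to0$. So there is $k_0$ such that, for $j\ge k_0$, the last two terms of (12) sum to at most 1, whatever $T$ is. Then
$$c\sum_{j\le k<T}\psi(\mu_k,e_k)\le2-g_T .$$
In particular $g_T\le2$. Induction on $T$ proves both assertions. □

If $\sum_k\varepsilon_k<\infty$, then Lemma 6 and $\mu\le e+\psi(\mu,e)$ give $\sum_k\mu_k<\infty$. Hence $z^k$ converges, and its limit has product $P^*$. This proves part 1.

For part 2, call an index $k\ge k_0$ *moving* if the second alternative of Lemma 5 holds, so that $\mu_k\ge c\varepsilon_kq_k$. At every other index, $q_k\le C\varepsilon_k$.

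For an integer $p$, let $J_p$ be the set of moving indices with $2^{p-1}<q_k\le2^p$. If $J_p$ is nonempty, apply Lemma 6 with $j=\min J_p$. Each $k\in J_p$ contributes at least $c2^p\varepsilon_k$ to the sum, so
$$\sum_{k\in J_p}\varepsilon_k\le C2^{-p}.$$
Fix $T\ge k_0$. Every $k\in[k_0,T]$ has $q_k\ge q_T/2$. Summing over $p$, we find that the floors at the moving indices in $[k_0,T]$ total at most $C/q_T$.

Let $j$ be the last index in $[k_0,T]$ that is not moving, or $j=k_0$ if there is none. Then $q_T\le2q_j\le C'\varepsilon_j$, where $C'$ may depend on the run but not on $T$. After enlarging $C'$,
$$\frac1{\varepsilon_j}+\sum_{k=j+1}^T\varepsilon_k\le\frac{C'}{q_T}.$$
With (18) and (20), this proves the inequality in (4). The finitely many indices before $k_0$ only affect the constant.

Finally, for any $M$, only finitely many $j$ have $1/\varepsilon_j\le M$, and for each of them the sum in (4) diverges. So the minimum in (4) tends to infinity. □

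### 4.6 Proof of Theorem 3

We use the Łojasiewicz gradient inequality [13]: if $\tilde f$ is real analytic near $v_0$, then there are $\theta\in[\frac12,1)$ and $C$ such that
$$|\tilde f(v)-\tilde f(v_0)|^\theta\le C\|\nabla\tilde f(v)\|$$
for all $v$ near $v_0$.

Let $K'$ be a compact neighborhood of $K$ on which $f$ is analytic. Apply the inequality to $\tilde f(v)=f\big((v_\nu^2)_\nu\big)$, and take a finite cover of the compact set of $v$ with $(v_\nu^2)_\nu\in K'$. We obtain a finite set $Z$ and $\theta\in[\frac12,1)$ such that
$$\operatorname{dist}(f(y),Z)^\theta\le C\Big(\sum_\nu y_\nu\big(\partial_\nu f(y)\big)^2\Big)^{1/2}\qquad(y\in K',\ y\ge0). \tag{21}$$

Let $S\ge1$, to be chosen later, and put $e_k=S\varepsilon_k$. Assume that $\sum_ke_k\le c_0$. Here $c_0\le1$ is so small that changing each coordinate of a point of $K$ by at most $c_0$ leaves it in $K'$. Suppose that
$$1/S\le s_a^k\le S\qquad\text{for all }a\text{ and all }k<T. \tag{22}$$
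With $\mathbf 1$ the vector of ones, define
$$\varphi_k=f(z^k-\varepsilon_k\mathbf 1),\qquad g_k=(f_k-\varphi_k)/e_k .$$
We verify the hypotheses of Lemma 3 with constants independent of $S$ and $T$.

Fix $k<T$ and put $\pi_\nu=\kappa_\nu/S\in(0,1]$. By scale invariance,
$$g_k=\int_0^1\langle\nabla f(x-te_k\pi),\pi\rangle\,dt,\qquad g_{k+1}=\int_0^1\langle\nabla f(x^+-te_{k+1}\pi),\pi\rangle\,dt .$$
Both numbers are bounded, and (b) follows because $\nabla f$ is Lipschitz on $K'$.

In Lemma 1 take $b=\delta_k\pi$. Since $x\ge e_k\pi$, we have $\sum_\nu b_\nu^2/x_\nu\le C\delta_k^2/e_k$. Also $\langle\nabla f(x),b\rangle=\delta_kg_k+O(\delta_ke_k)$. This gives (a). Condition (c) follows from (21) at $y=x-e_k\pi$, because $\nabla f(y)=\nabla f(x)+O(e_k)$.

Lemma 3 now gives
$$\sum_{k<T}\mu_k\le\sum_ke_k+\sum_{k<T}\psi(\mu_k,e_k)\le C .$$
By (6), $|\log s_a^T-\log s_a^0|\le C_1$, where $C_1$ does not depend on $S$ or $T$. Choose
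$$S=\exp(C_1)\max_a\max(s_a^0,1/s_a^0).$$
By (5), $S\le C\|z^0\|$. So the hypothesis of the theorem ensures $\sum_ke_k\le c_0$ when $c$ is small. Induction proves (22) for all $T$. Hence $\sum_k\mu_k<\infty$, and $z^k$ converges to a point $z^*$.

The scales are bounded and $\mu_k\to0$, so $z^*_\nu\,\partial_\nu f(z^*)=0$ for all $\nu$. If $\partial_\nu f(z^*)<0$, then (2) would multiply the positive number $z^k_\nu$ by at least a fixed factor greater than one in every late iteration. This contradicts convergence. Therefore $z^*$ is stationary.

If instead the floors are summable and the run has a bounded subsequence, then $\|z^j\|\sum_{k\ge j}\varepsilon_k\le c$ for some $j$. Apply the result just proved from that index. □

## 5 Conclusion

The floor that secures global convergence of the modified multiplicative updates also moves the scales of the factors. On the data of Assumption 2, this motion carries every nearly optimal stationary point to size $1/\varepsilon$, where rounding to zero has a constant cost. On the same data, a nearly optimal run with nonincreasing vanishing floors converges exactly when the floors are summable. For general data, floors with a small sum give convergence from any initial point that beats inner dimension $r-1$.

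The negative results are asymptotic and concern the updates without normalization. They do not assert that the growth is visible in a short run with a floor at machine precision. We do not know whether the two restrictions in Theorem 3, on the initial value and on the size of $\sum_k\varepsilon_k$, can be removed.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization **16**(2), 531–547 (2005)
2. Attouch, H., Czarnecki, M.-O.: Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria. Journal of Differential Equations **179**, 278–310 (2002)
3. Cohen, J.E., Leplat, V.: Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517 (2024)
4. Cohen, J.E., Rothblum, U.G.: Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. Linear Algebra and its Applications **190**, 149–168 (1993)
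5. Gillis, N.: Nonnegative matrix factorization: Complexity, algorithms and applications. Ph.D. thesis, Université catholique de Louvain (2011)
6. Gillis, N., Glineur, F.: Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225 (2008)
7. Hien, L.T.K., Gillis, N.: Algorithms for nonnegative matrix factorization with the Kullback–Leibler divergence. Journal of Scientific Computing **87**, 93 (2021)
8. Hoyer, P.O.: Non-negative sparse coding. In: Proceedings of the 12th IEEE Workshop on Neural Networks for Signal Processing, pp. 557–565 (2002)
9. Huang, S.-Z., Takáč, P.: Convergence in gradient-like systems which are asymptotically autonomous and analytic. Nonlinear Analysis **46**, 675–698 (2001)
10. Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: Advances in Neural Information Processing Systems, vol. 13, pp. 556–562 (2001)
11. Leplat, V.: Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates. arXiv:2602.14683 (2026)
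12. Lin, C.-J.: On the convergence of multiplicative update algorithms for nonnegative matrix factorization. IEEE Transactions on Neural Networks **18**(6), 1589–1596 (2007)
13. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)
14. Takahashi, N., Hibi, R.: Global convergence of modified multiplicative updates for nonnegative matrix factorization. Computational Optimization and Applications **57**, 417–440 (2014)
15. Takahashi, N., Katayama, J., Seki, M., Takeuchi, J.: A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. Computational Optimization and Applications **71**, 221–250 (2018)
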